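# For Large Neural Networks, Function Need Not Stably Determine Form

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Albertini and Sontag proved that the exact input/output behavior of a generic continuous-time feedback net determines its weights. This article asks whether form can be recovered from noisy data, uniformly in the number n of neurons. We consider nets with one input, one output, no biases, bounded sums of incoming and output weights, and input weights of absolute value in [β, 1]. Inputs and observation times are bounded. Form is measured by tree moments, which are polynomial invariants that together determine a generic net. For nets without a decay term and with activation arctan or erf, the answer is negative: there are generic nets whose outputs agree to within* $\exp(-\Omega(n^{1/3}))$ *while one fixed moment differs by a constant. For tanh, and for arctan with a decay term, every moment can be estimated from a number of noisy measurements independent of n. With a decay term, and for both of these activations, the number needed to estimate the fixed moment to a small fixed accuracy is* $\exp(\Theta(1/\beta))$.

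**Keywords**—Neural networks, Identification from noisy data, Sample complexity, Control systems.

## 1. INTRODUCTION

A standard model for a system of $n$ interconnected neurons is

$$\dot x=\alpha x+\vec\sigma(Ax+bu),\qquad y=cx,\qquad x(0)=0. \tag{1}$$

The input $u$ and the output $y$ are scalars, and $\vec\sigma$ applies an odd activation function $\sigma$ to each coordinate. The known constant $\alpha$ is usually $-1$ or $0$. The entries of $\Sigma=(A,b,c)$ are the weights.

Albertini and Sontag (1993) showed that two generic nets with the same input/output (i/o) behavior differ only by a renumbering of neurons and by sign changes. Their theorem holds for every $n$ and every $\alpha$, and it applies equally to tanh, arctan, and erf. They left sample complexity and the effect of noise as open problems.

### 1.1. Uniformity in the Number of Neurons

We ask whether their theorem has a version that tolerates noise and does not depend on $n$. This is the version one needs when the observed net is very large, or when a model of unrestricted size is fitted to data.

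Individual weights cannot be recovered in this sense, because splitting a neuron into two nearly identical copies hardly changes the behavior. The reasonable targets are aggregate statistics of the wiring, such as

$$\kappa(\Sigma)=\sum_i c_i\Big(\sum_j a_{ij}b_j\Big)^3. \tag{2}$$

This is one of the *tree moments* defined in Section 2. Together, these moments determine a generic net up to renumbering and signs.

Suppose that the sums $\sum_j|a_{ij}|$ and $\sum_j|c_j|$, the inputs, and the observation times are bounded, and that $\beta\le|b_i|\le1$. The table gives the number of noisy measurements needed to estimate $\kappa$ to a small fixed accuracy, for nets of all sizes at once.

| | $\alpha=0$ | $\alpha\ne0$ |
|---|---|---|
| arctan | infinite, for every $\beta<1$ | $\exp(\Theta(1/\beta))$ |
| tanh | finite, and $\exp(\Omega(1/\beta))$ | $\exp(\Theta(1/\beta))$ |

Thus the uniqueness theorem has no uniform version under its own hypotheses. Whether one exists depends on the activation and on the decay term. In the three cases where it does exist, the genericity condition $b_i\neq0$ has an exponential price.

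### 1.2. Intuition Behind the Results

Let $\alpha=0$ and $\sigma'(0)=1$, and put $w(t)=\int_0^tu$. Among the terms of $y$ that are cubic in $u$ are

$$\frac{\sigma'''(0)}6\Big(\kappa\int_0^tw^3+3\kappa'\int_0^t\!\!\int_0^sw^2u\Big),\qquad \kappa'=\sum_{i,j}c_ia_{ij}b_j(Ab)_j^2.$$

By the chain rule, this expression depends only on $\kappa+\kappa'$. A net can cube $w$ directly, or it can integrate $3w^2\dot w$.

We extend this ambiguity to all orders. The derivative of arctan of order two is a limit of linear combinations of nearby dilates of arctan. Using this, populations of neurons can implement both ways of cubing a signal and subtract the results.

Two things can obstruct the construction. A decay term does not respect the relation between a signal and its cube. For tanh, there are no linear relations among averaged dilates of different derivatives, because such a relation would give a difference equation for the Riemann zeta function. Both obstructions weaken as $\beta\to0$.

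### 1.3. Earlier Work

Exact uniqueness for feedforward nets is due to Sussmann (1992), Fefferman (1994), and Vlačić and Bölcskei (2021). Grohs and Trödler (2026) prove stable recovery of feedforward tanh nets, with constants that depend on the architecture and on a compact parameter set. Petersen, Raslan, and Voigtlaender (2021) obtain instability by letting weights diverge, whereas our weights stay bounded. For feedback nets, Hanson, Raginsky, and Sontag (2021) bound the error of learning the behavior, rather than the form.

The closest precursors of our examples are the "ghosts" of Sonoda, Ishikawa, and Ikeda (2026). These are nonzero weight distributions, for one hidden layer with biases, that represent the zero function. They can be discretized with error $O(n^{-1/2})$. Our cancellation is dynamic: the represented function is nonzero, but it vanishes on the reachable set. Ger and Barak (2026) study structure that is invisible in the output of low-rank nets, in linear and Gaussian settings.

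Sums over trees are established descriptors of graphs and large networks (Dvořák, 2010; Grebík & Rocha, 2022; Jabin, Poyato, & Soler, 2021). Hu et al. (2018) relate chain statistics to the transfer function of a linear net.

### 1.4. Remarks

We follow Albertini and Sontag in using Lie derivatives. The realization of a small system by a low-rank net is standard (see, e.g., Mastrogiuseppe & Ostojic, 2018). The auxiliary Lemma 5.4 is related to a theorem of Chiang and Feng (2006), whose growth condition $o(r)$ on the characteristic of the coefficients excludes our case. We therefore prove it, using Bohr's vertical limits and random Euler products (cf. Helson, 1969).

## 2. DEFINITIONS AND STATEMENTS OF RESULTS

Throughout, $\sigma$ is odd and real-analytic, $\sigma'$ is bounded, and $\sigma'(0)\sigma'''(0)\neq0$. We fix $\alpha\in\mathbb R$ and $M,U,T>0$. All constants may depend on these data, and $C$ may change from line to line.

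For $0<\beta<1$, let $\mathcal N_\beta$ be the class of nets (1), *of all dimensions*, with

$$\max_i\sum_j|a_{ij}|\le M,\qquad \sum_j|c_j|\le M,\qquad \beta\le|b_i|\le1\ \text{ for all }i.$$

A net is *generic* if the $|b_i|$ are nonzero and distinct, $(A,b)$ is controllable, and $(A,c)$ is observable. These are the conditions of Albertini and Sontag (1993, Section 6), and they define a dense set of weights.

An input is *admissible* if it is a measurable map $[0,T]\to[-U,U]$. Write $y_\Sigma(t;u)$ for the output, and let

$$\operatorname{dist}(\Sigma,\bar\Sigma)=\sup\{|y_\Sigma(t;u)-y_{\bar\Sigma}(t;u)|:\ 0\le t\le T,\ u\text{ admissible}\}.$$

Let $\circ$ denote the entrywise product of vectors, and take powers of vectors entrywise. *Tree vectors* are the expressions built by the following rule. If $j,k\ge0$, $j+k$ is odd, and $v_1,\dots,v_k$ are tree vectors, then so is

$$b^j\circ Av_1\circ\cdots\circ Av_k.$$

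The recursion starts with $k=0$. A *tree moment* is a function $\tau(\Sigma)=cv$, where $v$ is a tree vector. For example, $\kappa=c(Ab)^3$.

*Remark 2.1.* Tree moments are invariant under renumbering and sign changes. Conversely, suppose that two generic nets have the same tree moments. Equality of all $cA^kb$ gives, by linear realization theory, a matrix $V$ with $(\bar A,\bar b,\bar c)=(V^{-1}AV,V^{-1}b,cV)$. Put $\Delta=\operatorname{diag}(b_i^2)$. Equality of all $cA^k\Delta A^lb$ gives $\Delta V=V\bar\Delta$. Hence $V$ has one nonzero entry in each row, and $b=V\bar b$ forces that entry to be $\pm1$. This is essentially the argument of Albertini and Sontag.

Let $\theta=x\,d/dx$. Our main example applies to activations with the following property:

$$\sigma''=P(\theta)\sigma\quad\text{for some real polynomial }P. \tag{E}$$

It holds for $\arctan x$, $\operatorname{erf}x$, and $x/\sqrt{1+x^2}$, with $P=-\theta(\theta+1)$, $-2\theta$, and $-\theta(\theta+2)$, respectively.

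**THEOREM 1.** *Let $\alpha=0$, assume (E), and fix $0<\beta<1$. There are $\gamma,C>0$ such that, for every $N\ge3$, some two generic nets $\Sigma,\bar\Sigma\in\mathcal N_\beta$ with $8N^3$ neurons each satisfy*

$$\operatorname{dist}(\Sigma,\bar\Sigma)\le Ce^{-N/C},\qquad|\kappa(\Sigma)-\kappa(\bar\Sigma)|\ge2\gamma.$$

**THEOREM 2.** *Let $\sigma$ be tanh or arctan, and let $\alpha$ be arbitrary. There are $\gamma,C>0$ such that, for every $0<\beta\le1/6$, some two generic nets $\Sigma,\bar\Sigma\in\mathcal N_\beta$ with at most $\beta^{-3}$ neurons each satisfy*

$$\operatorname{dist}(\Sigma,\bar\Sigma)\le Ce^{-1/(C\beta)},\qquad|\kappa(\Sigma)-\kappa(\bar\Sigma)|\ge2\gamma.$$

An *estimator with error $\delta$* for a function $\tau$ of the weights is a finite list of real numbers $\lambda_i$, times $t_i\le T$, and admissible inputs $u_i$ such that

$$\Big|\tau(\Sigma)-\sum_i\lambda_i\,y_\Sigma(t_i;u_i)\Big|\le\delta\quad\text{for all }\Sigma\in\mathcal N_\beta.$$

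Its *cost* is $\sum_i|\lambda_i|$. The same list must work in every dimension, and genericity is not assumed.

**THEOREM 3.** *Let $\tau$ be a tree moment, $\delta>0$, and $0<\beta<1$.*

*(a) If $\alpha\ne0$ and $\sigma$ is tanh or arctan, then $\tau$ has an estimator with error $\delta$ and cost at most $e^{C/\beta}$. Here $C$ depends on $\tau$ and $\delta$, but not on $\beta$.*

*(b) If $\alpha=0$ and $\sigma=\tanh$, then $\tau$ has an estimator with error $\delta$.*

A *measurement* returns a chosen value $y_\Sigma(t;u)$, with $t\le T$ and $u$ admissible, plus independent standard Gaussian noise. Let $S_\tau(\beta,\delta)$ be the least number of measurements with which some procedure, possibly adaptive and randomized, finds $\tau(\Sigma)$ to within $\delta$ with probability at least $2/3$ for every generic $\Sigma\in\mathcal N_\beta$.

**COROLLARY 4.** *Under the hypotheses of Theorem 1, $S_\kappa(\beta,\delta)=\infty$ for $\delta<\gamma$. Under those of Theorem 2, $S_\kappa(\beta,\delta)\ge C^{-1}e^{1/(C\beta)}$ for $\delta<\gamma$. Under those of Theorem 3, $S_\tau(\beta,\delta)$ is finite, and in case (a) it is at most $e^{C/\beta}$, with $C$ depending on $\tau$ and $\delta$.*

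## 3. GENERAL SETUP

Write $z=(u,\xi_1,\xi_2)$ and $\ell=(\ell_0,\ell_1,\ell_2)$. A *$\sigma$-mixture over* a compact box $Q\subseteq[-1,1]^3$ is a function

$$f(z)=\int_Q\sigma(\ell\cdot z)\,d\nu(\ell),$$

where $\nu$ is a real signed measure of finite total variation $\|\nu\|$. Three mixtures $f_1,f_2,f_3$, with measures $\nu_1,\nu_2,\nu_3$, define a system

$$\dot\xi_r=\alpha\xi_r+f_r(u,\xi_1,\xi_2),\qquad\xi_r(0)=0,\qquad r=1,2,3. \tag{3}$$

**DEFINITION 3.1.** *The triple $(f_1,f_2,f_3)$ is* silent *if:*

1. *$\|\nu_r\|\le M/300$ for each $r$;*
2. *$\xi_3\equiv0$ for every input;*
3. *with $e_r=\partial_uf_r(0)$, the function $s\mapsto f_3(0,se_1,se_2)$ has nonzero third derivative at $0$.*

**Proposition 3.2.** Suppose that there is a silent triple over $Q=I\times[-1,1]^2$, where $I$ is an interval of positive length. Then there are $\gamma,C>0$ such that, for every $N\ge3$, some net $\Sigma_N$ with $8N^3$ neurons satisfies

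$$|y_{\Sigma_N}(t;u)|\le Ce^{-N/C}\ \text{ for all }t\le T\text{ and admissible }u,\qquad|\kappa(\Sigma_N)|=2\gamma.$$

The sums $\sum_j|a_{ij}|$ and $\sum_j|c_j|$ are less than $M$, and each $b_i$ is one of the $2N$ Chebyshev nodes of $I$.

*Proof.* The Chebyshev nodes of $[-1,1]$ are $\cos((2i-1)\pi/4N)$, $1\le i\le2N$. Those of $I$ are their affine images. We use them as a norming set, following Ehlich and Zeller (1964).

If $g$ is a polynomial of degree at most $N$, Bernstein's inequality bounds the derivative of $g(\cos t)$ by $N\max_{[-1,1]}|g|$. Every $t\in[0,\pi]$ is within $\pi/4N$ of the angle of a node. So $\max_{[-1,1]}|g|$ is at most $(1-\pi/4)^{-1}<5$ times the maximum over the nodes.

Let $\Gamma=\{\ell^1,\dots,\ell^n\}\subset Q$ be the product grid, with $n=8N^3$. For polynomials of degree at most $N$ in each variable, we get $\max_Q|g|\le125\max_\Gamma|g|$. By the Hahn–Banach theorem, there are measures $\nu_r^N$ on $\Gamma$ that agree with $\nu_r$ on these polynomials and satisfy $\|\nu^N_r\|\le125\|\nu_r\|<M/2$.

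Define $\Sigma_N$ by

$$b_i=\ell^i_0,\qquad a_{ij}=\ell^i_1\nu_1^N(\ell^j)+\ell^i_2\nu^N_2(\ell^j),\qquad c_j=\nu_3^N(\ell^j).$$

The bounds on the weights follow. The functions $\xi_r^N=\sum_j\nu_r^N(\ell^j)x_j$ solve (3) with $f_r$ replaced by the mixture $f_r^N$ with measure $\nu^N_r$. The output of the net is $\xi_3^N$.

Since $\sigma$ grows at most linearly, the solutions of both systems stay in a bounded set independent of $N$ and of the admissible input. For $z$ in a bounded set, $\ell\mapsto\sigma(\ell\cdot z)$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $Q$. Truncating its Chebyshev series at degree $N$ in each variable approximates it on $Q$ to within $Ce^{-N/C}$. Hence $|f_r^N-f_r|\le Ce^{-N/C}$ on that set. Gronwall's inequality and $\xi_3\equiv0$ give the bound on the output.

Finally, put $m_r=\int\ell_0\,d\nu_r=e_r/\sigma'(0)$. Moments of degree at most three are preserved, so

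$$\kappa(\Sigma_N)=\int(m_1\ell_1+m_2\ell_2)^3\,d\nu_3=\frac{1}{\sigma'(0)^3\sigma'''(0)}\,\frac{d^3}{ds^3}f_3(0,se_1,se_2)\Big|_{s=0}.$$

This is nonzero and independent of $N$. ∎

## 4. SILENT SYSTEMS

### 4.1. When There Is No Decay

**Proposition 4.1.** If $\alpha=0$ and (E) holds, there is a silent triple over $Q=[\beta,1]\times[-1,1]^2$.

*Proof.* For $\Phi$ smooth with compact support in the interior of $Q$, write

$$g[\Phi](z)=\int g(\ell\cdot z)\Phi(\ell)\,d\ell.$$

Integration by parts gives

$$\xi_j\,g'[\Phi]=-g[\partial_{\ell_j}\Phi]\quad(j=1,2),\qquad(\theta g)[\Phi]=-g[\operatorname{div}(\Phi\ell)].$$

By the second identity and (E), $\sigma''[\Phi]$ is a $\sigma$-mixture over $Q$ for every such $\Phi$. By the first identity, so are

$$\xi_1^2\,\sigma''[\Phi]=\sigma[\partial_{\ell_1}^2\Phi],\qquad\xi_1^3\,\sigma'''[\Phi]=-\sigma[\partial_{\ell_1}^3\Phi],\qquad\xi_2\,\sigma'''[\Phi]=-\sigma''[\partial_{\ell_2}\Phi].$$

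Choose $\Phi\ge0$, not identically zero, and set

$$f_1=\sigma''[\Phi],\qquad f_2=3\xi_1^2\,\sigma''[\Phi],\qquad f_3=(\xi_2-\xi_1^3)\,\sigma'''[\Phi].$$

Multiplying $\Phi$ by a small positive number ensures condition 1. Along every trajectory, $\dot\xi_2=3\xi_1^2\dot\xi_1$. So $\xi_2=\xi_1^3$ and $\dot\xi_3=0$, which is condition 2.

For condition 3, note that $e_1=\sigma'''(0)\int\ell_0\Phi\ne0$ and $e_2=0$. Therefore

$$f_3(0,se_1,0)=-s^3e_1^3\,\sigma'''(0)\int\Phi+O(s^4).\qquad∎$$

### 4.2. When Small Input Weights Are Allowed

Let $\rho(x)=x/(1+x^2)$. For $\varphi$ smooth with compact support in $(0,1/2)$, put

$$F_\varphi(x)=\int\rho(ax)\varphi(a)\,da,\qquad G_\varphi(x)=\int\frac{\varphi(a)\,da}{1+a^2x^2}.$$

**LEMMA 4.2.** *If $v,w$ are two distinct coordinates of $z$, then $F_\varphi(v)$ and $F_\varphi(v)G_\psi(w)$ are arctan-mixtures over $[-\frac12,\frac12]^3$.*

*Proof.* Let $\sigma=\arctan$. For $F_\varphi$, use $\rho(av)=a\,\partial_a\sigma(av)$ and integrate by parts.

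For the product, we have $\rho(x)=\operatorname{Im}(1-ix)^{-1}$ and $-\sigma''(x)=\operatorname{Im}(1-ix)^{-2}$. Feynman's formula $1/(XY)=\int_0^1(sX+(1-s)Y)^{-2}ds$, with $X=1-iav$ and $Y=1\mp ia'w$, gives

$$\frac{\rho(av)}{1+a'^2w^2}=-\frac12\sum_\pm\int_0^1\sigma''\big(sav\pm(1-s)a'w\big)\,ds.$$

Here $-\sigma''=\theta(\theta+1)\sigma$, and $\theta$ acts on the integrand as $a\,\partial_a+a'\partial_{a'}$. Multiply by $\varphi(a)\psi(a')$ and integrate by parts in $(a,a')$. ∎

**LEMMA 4.3.** *There is a finite signed measure $\varpi$ on $(0,\pi/2]$ such that $\arctan x=\int\tanh(ax)\,d\varpi(a)$ for all real $x$.*

*Proof.* Let $q$ range over the odd positive integers, and let $\mu$ be the Möbius function. The partial fraction expansion of tanh and its Möbius inverse are

$$\tanh\frac{\pi x}2=\frac4\pi\sum_q\frac{\rho(x/q)}q,\qquad\rho(x)=\frac\pi4\sum_q\frac{\mu(q)}q\tanh\frac{\pi x}{2q}.$$

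Since $\arctan x=\int_0^1\rho(sx)\,ds/s$, we obtain

$$\arctan x=\frac\pi4\int_0^1m(1/s)\tanh\frac{\pi sx}2\,\frac{ds}s,\qquad m(X)=\sum_{q\le X}\frac{\mu(q)}q.$$

Both rearrangements converge absolutely, because $|\rho(x)|\le|x|$ and $|\tanh x|\le|x|$.

It remains to show that $\int_1^\infty|m(X)|\,dX/X<\infty$. Let $m_0$ be the same sum as $m$, taken over all positive integers. The prime number theorem with its classical error term gives $|m_0(X)|\le Ce^{-\sqrt{\log X}/C}$ (Montgomery & Vaughan, 2007, Section 6.2). From $m_0(X)=m(X)-\frac12m(X/2)$ we get $m(X)=\sum_{j\ge0}2^{-j}m_0(X/2^j)$. The integral is thus at most $2\int_1^\infty|m_0(X)|\,dX/X<\infty$. ∎

**Proposition 4.4.** If $\sigma$ is arctan or tanh, then for every $\alpha$ there is a silent triple over $[-1,1]^3$.

*Proof.* Take $\varphi\ge0$, not identically zero. Let $F=F_\varphi$ and $G(x)=F(x)/x=G_{a\varphi}(x)$. With $\tilde\varphi=-(a\varphi)'$, we have $xF'=F_{\tilde\varphi}$ and $F'=G_{a\tilde\varphi}$. Set

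$$\begin{aligned}
f_1&=F(u),\\
f_2&=\alpha\big(\xi_1F'(\xi_1)-F(\xi_1)\big)+F'(\xi_1)F(u),\\
f_3&=F(\xi_2)-G(\xi_2)F(\xi_1)=G(\xi_2)\big(\xi_2-F(\xi_1)\big).
\end{aligned}$$

By Lemma 4.2, these are arctan-mixtures over $[-\frac12,\frac12]^3$. By Lemma 4.3, they are also tanh-mixtures over $[-1,1]^3$. Scaling $\varphi$ down ensures condition 1.

Direct differentiation gives

$$\frac d{dt}\big(\xi_2-F(\xi_1)\big)=\alpha\big(\xi_2-F(\xi_1)\big).$$

So $\xi_2=F(\xi_1)$ along trajectories, and $\xi_3\equiv0$.

Finally, $e_1=F'(0)=G(0)>0$ and $e_2=e_1^2$. Hence

$$f_3(0,se_1,se_2)=-\tfrac16e_1^4F'''(0)s^3+O(s^4),$$

and $F'''(0)=-6\int a^3\varphi\neq0$. ∎

## 5. TECHNICAL RESULTS

This section prepares the upper bounds. Here $\sigma$ is tanh or arctan, so all derivatives of $\sigma$ are bounded on $\mathbb R$, and $\sigma^{(q)}(0)\ne0$ for every odd $q$.

Sign changes preserve both behavior and tree moments, so we restrict $\mathcal N_\beta$ to nets with all $b_i\in[\beta,1]$. We give $\mathbb R^n$ the maximum norm. *No constant $C$ in this section depends on the net, on $n$, or on $\beta$.*

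### 5.1. Some Basic Identities

Let $h(x)=cx$. For vector fields $Z_1,\dots,Z_r$, we call the iterated Lie derivative

$$\langle Z_1,\dots,Z_r\rangle=L_{Z_1}\cdots L_{Z_r}h(0)$$

a *word* of length $r$. By the product rule, it is a sum of at most $r!$ terms. Each term is obtained by composing one derivative $D^kZ_i(0)$, $k<r$, of each field and applying $c$.

Write $[X,Y]=(DY)X-(DX)Y$, so that $L_{[X,Y]}=L_XL_Y-L_YL_X$. We use the fields

$$E(x)=x,\qquad X_{j,k}(x)=\frac1{k!}\,b^j\circ(Ax)^k,\qquad Y_j(x)=b^j\circ\vec\sigma^{(j)}(Ax).$$

**LEMMA 5.1.** *Each tree moment is a finite linear combination of words in the fields $X_{j,k}$ with $j+k$ odd. It is also a finite linear combination of words in $E,Y_0,Y_1,\dots$. Neither combination depends on the net.*

*Proof.* For constant fields $v_1,\dots,v_k$,

$$[v_1,[v_2,\dots[v_k,X_{j,k}]\dots]]=b^j\circ Av_1\circ\cdots\circ Av_k.$$

By induction, each tree vector $v$, viewed as a constant field, is an iterated bracket of the $X_{j,k}$. Expanding $cv=L_vh(0)$ proves the first claim.

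Next, $Y_j$ has Taylor series $\sum_l\sigma^{(j+l)}(0)X_{j,l}$, and $\operatorname{ad}E=[E,\cdot\,]$ multiplies a homogeneous field of degree $l$ by $l-1$. Given $R>k$, choose a polynomial $p$ with $p(k-1)=1$ and $p(l-1)=0$ for the other $l\in\{0,\dots,R-1\}$. Then

$$p(\operatorname{ad}E)Y_j=\sigma^{(j+k)}(0)X_{j,k}+O(|x|^R).$$

The remainder does not affect words of length at most $R$, and $\sigma^{(j+k)}(0)\ne0$. Substitution proves the second claim. ∎

Fix $K\ge1$, on which constants may now depend. Let $\mathcal J=\mathbb R\times C[\beta,1]^{K+1}$, with the maximum norm. An element $\phi=(\phi_*;\phi_0,\dots,\phi_K)$ defines, on every net, the field

$$X_\phi(x)=\phi_*x+\sum_{k=0}^K\frac1{k!}\,\phi_k(b)\circ(Ax)^k.$$

For $u\in\mathbb R$, let

$$J(u)=\big(\alpha;\ \sigma(au),\sigma'(au),\dots,\sigma^{(K)}(au)\big)\in\mathcal J,$$

where $a$ is the variable in $[\beta,1]$. Then $X_{J(u)}$ is the Taylor polynomial of degree $K$ of the field $Z_u(x)=\alpha x+\vec\sigma(Ax+bu)$.

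Call $\phi$ *$(\eta,\Lambda)$-attainable* if it is within $\eta$ of a finite sum $\sum\lambda_iJ(u_i)$ with $|u_i|\le U$ and $\sum|\lambda_i|\le\Lambda$.

**Proposition 5.2.** Let $r\le K$ and $0<\eta\le1\le\Lambda$. Suppose that $\phi^1,\dots,\phi^r$ are $(\eta,\Lambda)$-attainable and have norm at most $C_0$. Then $\langle X_{\phi^1},\dots,X_{\phi^r}\rangle$ has an estimator with error $C\eta$ and cost at most $C\Lambda^{r^2+r}\eta^{-r}$. Here $C$ depends on $C_0$, but not on $\eta$ or $\Lambda$.

*Proof.* The multilinear map $D^kX_\phi(0)$ has norm at most $(1+M^k)\|\phi\|$. So the word is an $r$-linear form on $\mathcal J$ of norm at most $C$. Replacing each $\phi^i$ by its approximation changes the word by at most $C\eta$. The result is a combination of words $\langle Z_{u_1},\dots,Z_{u_r}\rangle$ whose coefficients have absolute sum at most $\Lambda^r$.

Let $H(t_1,\dots,t_r)$ be the output after the constant inputs $u_1,\dots,u_r$ have been applied in turn for times $t_1,\dots,t_r$. Differentiating in $t_r,\dots,t_1$ gives the usual formula

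$$\langle Z_{u_1},\dots,Z_{u_r}\rangle=\partial_1\cdots\partial_rH(0).$$

The states are bounded by $C$ up to time $T$, and $\|D^kZ_u(x)\|\le|\alpha|+M^k\|\sigma^{(k)}\|_\infty$ for $k\ge1$. Gronwall's inequality for the variational equations, together with the chain rule, therefore bounds all derivatives of $H$ of order $r+1$ on $[0,T/r]^r$ by $C$.

The mixed difference quotient of $H$ with step $\varepsilon\le T/r$ is the average of $\partial_1\cdots\partial_rH$ over $[0,\varepsilon]^r$. It thus estimates $\partial_1\cdots\partial_rH(0)$ with error $C\varepsilon$ and cost $(2/\varepsilon)^r$. Take $\varepsilon=(T/r)\eta\Lambda^{-r}$. ∎

### 5.2. Isolating the Decay Term

Let $\mathbf e=(1;0,\dots,0)$, so that $X_{\mathbf e}=E$.

**Proposition 5.3.** For every odd $N\geq1$, the element $\alpha\mathbf e$ is $(C(N\beta)^{-1/2},e^{CN})$-attainable, with $C$ independent of $N$.

*Proof.* We first build a suitable functional from derivatives at $u=0$, and then replace the derivatives by point values. Let

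$$p(\omega)=\sum_jp_j\omega^j=\left(\frac{2\sin(N\arcsin(\omega/2))}{N\omega}\right)^{K+1}.$$

Up to sign, $\sin(N\arcsin x)$ is the Chebyshev polynomial of degree $N$. So $p$ is an even polynomial of degree at most $(K+1)N$, with $p(0)=1$ and $\sum|p_j|\le e^{CN}$.

For complex $\omega$ within $1/2N$ of $[-1,1]$, the imaginary part of $N\arcsin(\omega/2)$ is bounded. Hence $|p(\omega)|\le C(1+N|\omega|)^{-K-1}$ there. Cauchy's estimates give

$$|\omega^jp^{(j)}(\omega)|\le\frac{C}{1+N|\omega|}\le \frac{C}{\sqrt{N|\omega|}}\qquad(\omega\in[-1,1]\setminus\{0\},\ j\le K). \tag{4}$$

Define $\lambda_0(g)=\sum_jp_j\,i^{-j}g^{(j)}(0)/j!$. Since $p$ is even, this functional is real and annihilates odd functions. Also $\lambda_0(1)=1$, and the binomial series gives

$$\lambda_0\big((1-i\omega u)^{-k-1}\big)=\frac1{k!}\frac{d^k}{d\omega^k}\big(\omega^kp(\omega)\big).$$

For $k\le K$, (4) bounds this by $C(N|\omega|)^{-1/2}$.

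For $1\le k\le K$, the function $\arctan^{(k)}(au)$ is a fixed combination of $(1\pm iau)^{-k}$. By partial fractions,

$$\tanh^{(k)}(au)=\sum_{q\in\mathbb Z\text{ odd}}\gamma_{k,q}\Big(1+\frac{2iau}{\pi q}\Big)^{-k-1},\qquad|\gamma_{k,q}|\le Cq^{-2},$$

uniformly on $|u|\le1/2$. Since $\sum|q|^{-3/2}<\infty$, both activations satisfy

$$|\lambda_0(\sigma^{(k)}(au))|\le C(N\beta)^{-1/2}\qquad(\beta\le a\le1,\ k\le K). \tag{5}$$

The case $k=0$ holds because $\sigma$ is odd.

Now let $r_0=\min(U,1/10)$, and let $g_d$ be the polynomial interpolating $g$ at $d+1$ equally spaced points from $-r_0$ to $r_0$. The functions $g(u)=\sigma^{(k)}(au)$ are holomorphic and uniformly bounded on $|u|\le1/2$. By Hermite's remainder formula, $|g-g_d|\le C2^{-d}$ on the disc $|u|\le r_0$. On that disc, each Lagrange basis polynomial is at most $(2e)^d$. Moreover, Cauchy's estimates give $|\lambda_0(g)|\le e^{CN}\max_{|u|\le r_0}|g|$ for every $g$ holomorphic there.

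Take $d$ to be a sufficiently large constant multiple of $N$, and set $\lambda(g)=\lambda_0(g_d)$. This is a real combination of point values, with absolute coefficient sum at most $e^{CN}$. It satisfies $\lambda(1)=1$, and it differs from $\lambda_0$ by at most $Ce^{-N}$ on the functions in (5). So $\lambda(J)$ is within $C(N\beta)^{-1/2}$ of $\alpha\mathbf e$. ∎

### 5.3. Independence of the Derivatives of tanh

**LEMMA 5.4.** *Let $P_0,\dots,P_K$ be entire functions of exponential type. If $\sum_kP_k(s)\zeta(s+k)=0$ for $\operatorname{Re}s>1$, then every $P_k$ is zero.*

*Proof.* Let $\mathbb G$ be the compact group of completely multiplicative functions $\chi$ from the positive integers to the unit circle. Under Haar probability measure, the values $\chi(p)$ at primes are independent and uniform. Put

$$\zeta_\chi(s)=\sum_{q\ge1}\chi(q)q^{-s}\qquad(\operatorname{Re}s>1).$$

Call $\chi$ *regular* if $\zeta_\chi$ extends meromorphically to $\Omega=\{|s-1|<1\}$. We show that almost no $\chi$ is regular, and that a nontrivial relation would make at least half of them regular.

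*Step 1.* By Kolmogorov's convergence theorem, almost surely $\sum_p\chi(p)p^{-s}$ converges at every rational $s>1/2$. It then converges locally uniformly in $\operatorname{Re}s>1/2$, and the Euler product continues $\zeta_\chi$ without zeros to that half-plane. For real $s>1/2$,

$$W(s)=\log|\zeta_\chi(s)|=-\sum_p\log|1-\chi(p)p^{-s}|$$

is a sum of independent, centered, uniformly bounded variables. As $s\downarrow1/2$, its variance is

$$V(s)=\tfrac12\sum_pp^{-2s}+O(1)=\tfrac12\log\frac1{2s-1}+O(1).$$

By the central limit theorem, $W/\sqrt V$ tends in distribution to a standard Gaussian variable.

If $\chi$ is also regular, then $W(s)=m\log(s-\frac12)+O(1)$ for an integer $m$. So $|W|/\sqrt V$ tends to $0$ or to $\infty$ along $s=\frac12+\frac1j$. By Fatou's lemma, the probability of this event is at most the probability that a standard Gaussian has absolute value outside $[\varepsilon,1/\varepsilon]$, for every $\varepsilon\in(0,1)$. Hence the regular $\chi$ lie in a null set.

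*Step 2.* Suppose that some $P_k$ is nonzero, and let $B=\{|s|<K+2\}$. Consider the zeros of those functions $P_k$ and $P_k-P_l$ that do not vanish identically. By Jensen's formula, $O(X)$ of these zeros lie in $|s|\le X$. If $z(t)$ counts those in $it+B$, then $\int_0^Xz(t)\,dt=O(X)$. So for some $z_0$, the set $\mathcal T=\{t\ge0:z(t)\le z_0\}$ has lower density at least $1/2$.

Put $\chi_t(q)=q^{-it}$. The logarithms of the primes are rationally independent, so this curve is equidistributed in $\mathbb G$ by the Kronecker–Weyl theorem. The closure of $\{\chi_t:t\in\mathcal T\}$ therefore has measure at least $1/2$. It suffices to show that each $\chi$ in this closure is regular.

*Step 3.* Choose $t_j\in\mathcal T$ with $\chi_{t_j}\to\chi$. After passing to a subsequence, the zeros in $it_j+B$, translated by $-it_j$, converge to points of a finite set $F$. Fix $s_0\in B\setminus F$. We may also assume that one index $l$ maximizes $|P_l(s_0+it_j)|$ for every $j$.

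Consider the ratios $P_k(s+it_j)/P_l(s+it_j)$. For large $j$ they are bounded by $1$ at $s_0$. Each is identically $0$, or identically $1$, or omits $0,1,\infty$ on any given compact subset of $B\setminus F$ for large $j$. By Montel's theorem, a subsequence converges locally uniformly on $B\setminus F$ to holomorphic functions $R_k$, with $R_l=1$. By Hurwitz's theorem, each $R_k$ is constant or omits $0$ and $1$. By Picard's great theorem, it is meromorphic in $B$.

Evaluate the relation at $s+it_j$, divide by $P_l(s+it_j)$, and pass to the limit. This gives

$$\sum_kR_k(s)\zeta_\chi(s+k)=0\qquad(s\in B\setminus F,\ \operatorname{Re}s>1).$$

Let $k_0$ be the least index with $R_{k_0}\not\equiv0$. The identity extends to the convex set $B\cap\{\operatorname{Re}s>1-k_0\}$, where it can be written as

$$\zeta_\chi(w)=-\sum_{k>k_0}\frac{R_k(w-k_0)}{R_{k_0}(w-k_0)}\,\zeta_\chi(w+k-k_0),\qquad w=s+k_0.$$

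For $w\in\Omega$ we have $w-k_0\in B$ and $\operatorname{Re}w>0$, so the right side is meromorphic in $\Omega$. Thus $\chi$ is regular, and Steps 1 and 2 contradict each other. ∎

**Proposition 5.5.** If $\alpha=0$ and $\sigma=\tanh$, the span of $\{J(u):|u|\le U\}$ is dense in $\{0\}\times C[\beta,1]^{K+1}$.

*Proof.* By the Hahn–Banach and Riesz theorems, it suffices to show the following. If finite signed measures $\nu_0,\dots,\nu_K$ on $[\beta,1]$ satisfy

$$\sum_k\int\tanh^{(k)}(au)\,d\nu_k(a)=0\qquad(|u|\le U),$$

then they are all zero.

By analyticity, the identity holds for all real $u$. Letting $u\to\infty$ gives $\nu_0([\beta,1])=0$. Inserting $\tanh x=1+2\sum_{q\ge1}(-1)^qe^{-2qx}$, we obtain

$$\sum_k\sum_{q\ge1}(-1)^q(-2q)^k\int e^{-2qau}\,d\nu_k(a)=0\qquad(u>0).$$

Multiply by $u^{s-1}$ and integrate over $u>0$. For $\operatorname{Re}s>K+1$, everything converges absolutely. After division by $-2^{-s}\Gamma(s)$, the result is

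$$\sum_k\Big[(-2)^k(1-2^{1+k-s})\int a^{-s}\,d\nu_k(a)\Big]\zeta(s-k)=0.$$

Because $\beta>0$, the bracketed functions are entire and of exponential type. Replace $s$ by $s+K$ and apply Lemma 5.4. It follows that $\int a^{-s}d\nu_k\equiv0$. So all moments of $\nu_k$ vanish, and $\nu_k=0$. ∎

## 6. PROOF OF MAIN RESULTS

*Theorem 1.* Apply Proposition 3.2 to the triple of Proposition 4.1. The net $\Sigma_N$ satisfies the inequalities defining $\mathcal N_\beta$ strictly. In a fixed dimension, outputs depend continuously on the weights, uniformly over admissible inputs and $t\le T$. So a small perturbation gives a generic net $\Sigma=(A,b,c)\in\mathcal N_\beta$ with $|\kappa(\Sigma)|\ge\gamma$ and outputs bounded by $Ce^{-N/C}$. Take $\bar\Sigma=(A,b,-c)$. ∎

*Theorem 2.* Argue in the same way with the triple of Proposition 4.4, which does not depend on $\beta$. Choose $N=\lfloor1/(2\beta)\rfloor$. Then $N\ge3$, $8N^3\le\beta^{-3}$, and

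$$1>|b_i|\ge\sin\frac{\pi}{4N}>\frac1{2N}\ge\beta.\qquad∎$$

*Remark 6.1.* The ambiguity is not confined to nets with nearly zero output. Outputs and tree moments both add when nets are placed in parallel. Let $\Sigma_0$ be any net satisfying the bounds of $\mathcal N_\beta$ with $M/2$ in place of $M$, and construct $\Sigma$ above with the same bounds. The parallel connection of $\Sigma_0$ and $\Sigma$ lies in $\mathcal N_\beta$. It is within $Ce^{-N/C}$ of $\Sigma_0$ in behavior, and its value of $\kappa$ differs by at least $\gamma$.

*Theorem 3.* Expand $\tau$ by Lemma 5.1, and choose $K$ at least as large as all word lengths and all indices $k$ that occur.

For (b), use the words in the $X_{j,k}$. Each of these fields is $X_\phi$ for some $\phi$ with $\phi_*=0$ and $\|\phi\|\le1$. By Proposition 5.5, for every $\eta>0$ this $\phi$ is $(\eta,\Lambda)$-attainable for some $\Lambda$. Apply Proposition 5.2 with $\eta$ small enough.

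For (a), use the words in $E$ and the $Y_j$. Their Taylor polynomials of degree $K$ correspond to the following elements of $\mathcal J$:

$$E\leftrightarrow\mathbf e,\qquad Y_0\leftrightarrow J(0)-\alpha\mathbf e,\qquad Y_j\leftrightarrow J^{(j)}(0)\quad(j\ge1).$$

The norms of these elements are bounded independently of $\beta$. So Proposition 5.2 gives total error $\delta$ for some $\eta$ that does not depend on $\beta$.

Each derivative of $J$ is bounded independently of $\beta$. Difference quotients therefore show that $J^{(j)}(0)$ is $(\eta,C)$-attainable, where $C$ now depends on $\eta$. Since $\alpha\neq0$, Proposition 5.3 with $N$ of order $1/(\eta^2\beta)$ shows that $\mathbf e$ and $J(0)-\alpha\mathbf e$ are $(\eta,e^{C/\beta})$-attainable. The cost in Proposition 5.2 is a fixed power of $\Lambda$ times a constant, so it is again at most $e^{C/\beta}$. ∎

*Corollary 4.* Let $\Sigma,\bar\Sigma$ be a pair from Theorem 1 or 2, and let $\varepsilon$ be the stated bound on their distance. Suppose that a procedure using $S$ measurements achieves accuracy $\delta<\gamma$. The laws of its record under the two nets must then be at total variation distance at least $1/3$. By the chain rule for relative entropy, their Kullback–Leibler divergence is at most $S\varepsilon^2/2$. Pinsker's inequality gives $S\ge4/(9\varepsilon^2)$. This proves the second claim, and letting $N\to\infty$ proves the first.

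For the last claim, take an estimator with error $\delta/2$ and cost $\Lambda$. If $\Lambda=0$, no measurement is needed. Otherwise choose $i$ with probability $|\lambda_i|/\Lambda$, measure $y_\Sigma(t_i;u_i)$, and multiply by $\Lambda\operatorname{sign}\lambda_i$. Outputs are uniformly bounded on $\mathcal N_\beta$, so this variable has variance at most $C\Lambda^2$. Its mean is within $\delta/2$ of $\tau(\Sigma)$. By Chebyshev's inequality, the average of $\lceil C\Lambda^2/\delta^2\rceil$ independent copies suffices. ∎

## 7. CONCLUSIONS

For the bounded, single-input, single-output nets considered here, exact uniqueness of weights does not imply that form can be recovered stably in a size-independent way. Without decay, generic arctan or erf nets can have nearly the same behavior and different values of the statistic (2), even when all input weights are close to one. For tanh, and for arctan with decay, every tree moment can be recovered independently of size. With decay, the number of measurements needed for (2) is $\exp(\Theta(1/\beta))$.

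The following problems remain open:

- Find a rate in Theorem 3(b). Our proof gives none, and Theorem 2 shows that the cost for $\kappa$ is at least exponential in $1/\beta$.
- Characterize the activations for which Theorem 3(b) holds.
- Determine the best exponent of $n$ in Theorem 1.
- Decide whether Theorem 3 extends to tanh nets with biases.
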